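# The Limits of the SDP Approach to Multi-level Crossing Minimization on Random Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract**

Chimani, Hungerländer, Jünger and Mutzel introduced a semidefinite program (SDP) for multi-level crossing minimization. On small random level graphs it usually proved optimality without branching, at densities where integer linear programming failed. We determine its asymptotic value on large random level graphs and show that no relaxation of subexponential size, in the sense made precise below, does better.

We consider a fixed number $p$ of levels with $n$ vertices each, and an edge probability $d$ such that $\Delta=d(1-d)n\ge\log^{21}n$. We measure every bound by its distance from the crossing count of an average ordering, in units of $d\sqrt{d(1-d)}\,n^{7/2}/6$. With high probability, the basic SDP bound lies at distance $\kappa_p+o(1)$, where $\kappa_p=2+(p-2)\sqrt2$. The optimum lies at a distance between $0.909\kappa_p$ and $0.978\kappa_p$, and a simple rounding of the SDP attains $0.909\kappa_p$.

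Our main result concerns all semidefinite relaxations whose feasible region does not depend on the graph. For every fixed $\delta>0$, a relaxation of order at most $\exp(\Delta^{1-\delta})$ closes only a vanishing fraction of the gap between the basic SDP and the optimum. For constant $d$, the exponent is best possible. A linear relaxation of this kind needs order $\exp(\Omega(\Delta^{1/3}))$ merely to match the basic SDP.

## 1 Introduction

In multi-level crossing minimization (MLCM), the vertices of a graph lie on parallel levels and every edge joins two consecutive levels. The task is to order each level so that the straight-line drawing has as few crossings as possible. This is the central step of Sugiyama's framework [19], and it is NP-hard [8].

Exact methods depend on good lower bounds. The integer linear program of Jünger et al. [12] works well on sparse graphs. Buchheim et al. [5] used semidefinite programming for two levels, and Chimani et al. [7] did so for any number of levels. On the random graphs tabulated in [7], which have up to 22 vertices per level, the SDP closed the gap on most instances. The integer program solved none with density at least $0.2$. The authors proposed further inequalities and branching as ways to go beyond their bound.

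These experiments raise three questions. Does the SDP remain exact on typical larger graphs? If not, which additional constraints help? Could a better linear formulation replace it?

Lower bounds against all semidefinite relaxations are known for worst-case instances of other problems. They begin with Lee, Raghavendra and Steurer [14] and have recently become exponential [13, 17, 21]. For random instances, Brown-Cohen and Raghavendra [4] treat all *linear* relaxations of constraint satisfaction problems. For the Sherrington–Kirkpatrick model, the eigenvalue bound is not improved by the basic SDP [16] or by the sum-of-squares hierarchy of degree $n^{c}$, for a small $c>0$ [10]. We know of no such results for crossing minimization.

**Contribution.** We answer the three questions for random level graphs with $p$ fixed and $\Delta\ge\log^{21}n$, and for relaxations whose feasible region is independent of the graph.

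- We find the second-order term of the basic SDP bound and show that it differs from that of the optimum (Theorem 3.1, Corollary 3.1).
- No semidefinite relaxation of order $\exp(\Delta^{1-\delta})$ improves this term (Theorem 3.2). This covers all inequalities that [7] adds or proposes to add to the SDP. Branching to depth $\Delta^{1-\delta}/\log n$ does not improve it either (Corollary 3.2).
- Linear relaxations of order $\exp(o(\Delta^{1/3}))$ miss even the order of magnitude of this term (Theorem 2.1).
- Sorting a random projection of the SDP solution realizes more than 90% of the saving that the SDP allows (Theorem 3.3).

The main proof uses pseudo-calibration [2, 4] and planting at the edge of the spectrum [1]. It also uses the principle that a positive semidefinite matrix function is, after noise, close to a positive semidefinite polynomial of low degree. That principle appears in [21, Theorem 3.4]. We prove the version we need, for biased variables and with nearly linear degree. The ingredient specific to MLCM is a planting for a chain of permutations and 0/1 edges (Propositions 3.3 and 3.4).

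Throughout, $G$ has levels $V_1,\dots,V_p$ of size $n$. Each possible edge between consecutive levels is present independently with probability $d=d(n)$. We put
$$\sigma=\sqrt{d(1-d)},\qquad \Delta=\sigma^2n,\qquad \tau=d\sigma n^{7/2}/6,$$
and **always assume that $p\ge2$ is fixed and $\Delta\ge\log^{21}n$.** "W.h.p." means with probability tending to one as $n\to\infty$. Constants may depend on $p$. Let $\lambda_1=\lambda_p=1$ and $\lambda_r=1/\sqrt2$ otherwise, so that $\lambda_r^{-2}$ is the number of levels adjacent to level $r$. Then
$$\kappa_p=\sum_r\lambda_r^{-1}=\sum_{r<p}(\lambda_r+\lambda_{r+1}).$$

## 2 Relaxations and LP Formulations

For $i,j$ on one level, an ordering $y$ has $y_{ij}=1$ if $i$ precedes $j$, with $y_{ji}=-y_{ij}$ and $y_{ii}=0$. Let $s_i=\sum_jy_{ij}$, and let $s_r$ be the vector of these numbers on level $r$. We write $\operatorname{cr}(G,y)$ for the number of crossings, $z_*$ for its minimum, and $\bar z$ for its average over all orderings. W.h.p. $\bar z=(1+o(1))(p-1)d^2n^4/4$.

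Write the indicator of a possible edge $e$ as $d+\sigma W_e$. The $W_e$ are independent, with mean 0 and variance 1. They satisfy $|W_e|\le1/\sigma$ and $W_e^2=1+bW_e$, where $b=(1-2d)/\sigma$. Let $W_r$ be their matrix between levels $r$ and $r+1$.

Two disjoint edges $ik$ and $jl$ between the same levels cross exactly when $y_{ij}y_{kl}=-1$. Hence the *saving* $\operatorname{sav}=\bar z-\operatorname{cr}$ equals $\frac14\sum(d+\sigma W_{ik})(d+\sigma W_{jl})y_{ij}y_{kl}$. This sum, and the last one below, run over $r<p$, $i,j\in V_r$ and $k,l\in V_{r+1}$. Expanding gives
$$\operatorname{sav}=\operatorname{lin}+\operatorname{quad},\qquad \operatorname{lin}=\frac{d\sigma}2\sum_{r<p}s_r^TW_rs_{r+1},\qquad \operatorname{quad}=\frac{\sigma^2}4\sum W_{ik}W_{jl}\,y_{ij}y_{kl}.\tag{2.1}$$

A *semidefinite relaxation of order $R$* consists of the following:

- an affine space $\mathcal A$ of symmetric $R\times R$ matrices;
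- a positive semidefinite matrix $B(y)\in\mathcal A$ for each ordering $y$;
- for each graph $G$, an affine function $c_G$ with $c_G(B(y))=\operatorname{cr}(G,y)$ for all $y$.

Its value is $z=\inf\{c_G(X):X\in\mathcal A,\ X\succeq0\}$. The space $\mathcal A$ and the map $B$ may depend on $p,n,d$, but not on $G$. Each linear inequality counts as a $1\times1$ block. The relaxation is *linear* if all matrices in $\mathcal A$ are diagonal. Cutting planes chosen after seeing $G$ are covered if they come from a family fixed in advance and the whole family is counted in $R$.

Given any map $B$ from orderings to positive semidefinite matrices, we append the $1\times1$ blocks $1\pm y_{ij}y_{kl}$ for all index tuples in (2.1). This adds $O(n^4)$ to the order. We then define
$$F_B(G)=\inf\{t:\ t-\operatorname{sav}(G,\cdot)=\langle A,B(\cdot)\rangle\text{ for some }A\succeq0\}.$$

LEMMA 2.1.

1. *The value of a relaxation satisfies $z\le\bar z-F_B$.*
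2. *The standard deviation of $F_B$ is $O(\tau/\sqrt n)$.*
3. *After a change of basis, which preserves diagonality, there are matrices $A(W)\succeq0$ with*
$$F_B+1-\operatorname{sav}(G,y)=\langle A(W),B(y)\rangle,\qquad \mathbb E_yB(y)=I,\qquad \operatorname{tr}A(W)=F_B+1\le pn^4,\tag{2.2}$$
*where the expectation is over a uniform ordering.*

*Proof.* (1) This is the usual cone factorization [11]. Assume $z$ is finite, and restrict to the smallest face of the semidefinite cone that contains the feasible region. There the program is strictly feasible. Duality gives $A\succeq0$ with $c_G(X)-z=\langle A,X\rangle$ for all feasible $X$. Take $X=B(y)$.

(2) Inserting an edge changes $\operatorname{sav}$ by at most $m$ terms $\frac12y_{ij}y_{kl}$, where $m$ is the number of other edges between the same levels. Because of the appended blocks, $F_B$ changes by at most $m/2$. The Efron–Stein inequality bounds the variance by $O(n^2\sigma^2\cdot d^2n^4)$.

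(3) The appended blocks represent the constant 1 and the function $\operatorname{cr}(G,\cdot)$. So $A(W)$ exists, and $F_B\le\bar z$. Restrict to the range of $\mathbb E_yB$ and conjugate this matrix to $I$. The trace formula follows from $\mathbb E_y\operatorname{sav}=0$. ∎

To generate a uniform ordering, we give the vertices independent positions $u_i$, uniform on $[-\sqrt3,\sqrt3]$, and sort each level by decreasing position. We write $B(u)$ for the matrix of this ordering. W.h.p., on every level,
$$\|u_r\|^2=(1+o(1))n,\qquad \langle s_r,u_r\rangle=\sum_{i<j}|u_i-u_j|=(1+o(1))n^2/\sqrt3.\tag{2.3}$$

The optimal saving will turn out to be $\Theta(\tau)$. Small linear programs are far from certifying this (proof in Appendix A).

THEOREM 2.1. *There is $c>0$ such that every linear relaxation of order $R\le\exp(\Delta^{1/3})$ satisfies w.h.p.*
$$z\le\bar z-c\,\tau\,\frac{\sqrt\Delta}{\log^{3/2}(Rn)}.$$

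## 3 The Semidefinite Program

The basic relaxation $(\mathtt{SDP}_b)$ of [7] replaces the $y_{ij}$, $i\ne j$, by unit vectors with $y_{ji}=-y_{ij}$, and products by inner products. For all distinct $i,j,k$ on one level it imposes the 3-cycle equation
$$\langle y_{ij},y_{ik}\rangle+\langle y_{ji},y_{jk}\rangle+\langle y_{ki},y_{kj}\rangle=1.\tag{3.4}$$
Its order is $O(n^2)$. We denote its value by $z_b$.

### 3.1 Lower bound: the basic relaxation

THEOREM 3.1. *Let $\alpha=\sqrt{3/\pi}<0.978$. W.h.p.*
$$z_b\ge\bar z-(\kappa_p+o(1))\tau\qquad\text{and}\qquad z_*\ge\bar z-(\alpha\kappa_p+o(1))\tau.$$

Both bounds follow from one estimate. For $v=(v_1,\dots,v_p)$ with $v_r\in\mathbb R^n$, put
$$|v_r|=\frac{\|v_r\|}{\sqrt n},\qquad b_r(v)=\Big(\sum_{r'=r\pm1}|v_{r'}|^2\Big)^{1/2},\qquad h(v)=n^{-3/2}\sum_{r<p}v_r^TW_rv_{r+1},$$
where $r'$ ranges over existing levels. Let $\bar g$ be the vector of expected order statistics of $n$ independent standard Gaussians, and let $\psi(v_r)=\langle\bar g,\operatorname{sort}v_r\rangle/n$. Since $|\bar g|\le1$, we have $\psi(v_r)\le|v_r|$.

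PROPOSITION 3.1 (Appendix B). *W.h.p., uniformly over all $v$ with $\|v\|_\infty\le\log n$,*
$$h(v)\le\sum_r\psi(v_r)\,b_r(v)+o(1).$$

Consider the quadratic form $Q(v)=\frac12\sum_r\big(|v_r|^2/\lambda_r+\lambda_rb_r(v)^2\big)-h(v)$. For $\|v\|_\infty\le\log n$, the proposition gives
$$Q(v)+o(1)\ \ge\ \sum_r\Big[\frac{(|v_r|-\lambda_rb_r(v))^2}{2\lambda_r}+b_r(v)\big(|v_r|-\psi(v_r)\big)\Big]\ \ge\ 0.\tag{3.5}$$

*Proof of Theorem 3.1.* The matrix Bernstein inequality [20] gives $\|W_r\|=O(\sqrt{n\log n})$ w.h.p. The term $\operatorname{quad}$ is a sum of bilinear forms with matrices $W_r\otimes W_r$. So for every feasible solution of $(\mathtt{SDP}_b)$, including every ordering,
$$|\operatorname{quad}|=O(\sigma^2n^3\log n)=O(\tau\log n/\sqrt\Delta)=o(\tau).\tag{3.6}$$
Summing (3.4) over all triples of a level gives $\sum_i\|s_i\|^2=n(n-1)+2\binom n3=(n^3-n)/3$. Put $x_i=s_i/\sqrt{(n^2-1)/3}$.

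For an ordering we have $|x_r|=1$ and $\operatorname{lin}=(1-n^{-2})\tau h(x)$. Moreover $\langle\bar g,\operatorname{sort}s_r\rangle=\mathbb E\sum_{i<j}|g_i-g_j|=n(n-1)/\sqrt\pi$, so $\psi(x_r)\to\alpha$. Proposition 3.1 yields $h(x)\le\alpha\kappa_p+o(1)$. This proves the second bound.

For a vector solution, let $g$ be a standard Gaussian vector and put $v_i=\langle g,x_i\rangle$. Then $\mathbb E_g|v_r|^2=1$, and therefore
$$\operatorname{lin}=(1-n^{-2})\,\tau\,(\kappa_p-\mathbb E_gQ(v)).\tag{3.7}$$
Each $v_i$ has variance at most 3. The event $\|v\|_\infty>\log n$ thus has superpolynomially small probability and contributes $o(1)$ to $\mathbb E_gQ(v)$. By (3.5), $\mathbb E_gQ(v)\ge-o(1)$. ∎

### 3.2 Further constraints and branching

THEOREM 3.2. *Fix $\delta>0$. For every map $B$ of order at most $\exp(\Delta^{1-\delta})$, w.h.p. $F_B\ge(\kappa_p-o(1))\tau$. In particular, every semidefinite relaxation of this order satisfies w.h.p.*
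$$z\le\bar z-(\kappa_p-o(1))\tau.$$

The theorem applies to $(\mathtt{SDP}_b)$ itself. Combining it with Theorem 3.1 gives the following.

COROLLARY 3.1. *W.h.p. $z_b=\bar z-(\kappa_p+o(1))\tau$. Every relaxation as in Theorem 3.2 satisfies w.h.p. $z\le z_b+o(\tau)$ and $z_*-z\ge0.022\,\kappa_p\tau$.*

Triangle inequalities, the Lovász–Schrijver cuts of [7], products of 3-cycle inequalities and pentagonal inequalities are polynomial families, so all of them are covered. The linear relaxation with one variable per ordering is exact and has order at most $\exp(pn\log n)$. Hence, for constant $d$, the exponent $1-\delta$ cannot be replaced by $1+\delta$.

COROLLARY 3.2. *Fix a relaxation as in Theorem 3.2 in which the $y_{ij}$ are affine functions of $X$. W.h.p., every tree that branches on these variables to depth at most $\Delta^{1-\delta}/\log n$ has a leaf whose bound is at most $z_b+o(\tau)$. The tree may depend on $G$.*

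*Proof.* Let $B^+$ be the direct sum of the matrices $1_C(y)B(y)$, over all conjunctions $C$ of at most $\Delta^{1-\delta}/\log n$ conditions $y_{ij}=1$. Its order is $\exp(O(\Delta^{1-\delta}+\log n))$, so Theorem 3.2 applies to it with a smaller $\delta$. Suppose all leaves have bound at least $t$. As in Lemma 2.1, for each leaf $C$ there is $A_C\succeq0$ with $\operatorname{cr}-t=\langle A_C,B\rangle$ on the orderings in $C$. The leaves partition the orderings, so $F_{B^+}\le\bar z-t$. ∎

The benchmark in [7] has exactly $\lfloor dn^2\rfloor$ edges between consecutive levels. It can be coupled with our model so that the expected number of differing edges is $O(\sigma n)$. By the edge-insertion bound in Lemma 2.1, which also holds for $\bar z-z_b$ and $\bar z-z_*$, Theorems 2.1, 3.1 and 3.2 carry over.

### 3.3 Proof of Theorem 3.2

Every function of $W$ is a unique multilinear polynomial, and the monomials $W^S$ are orthonormal. Superscripts $\le D$ and $>D$ select monomials by degree. The noise operator $T_t$ averages over resampling each variable with probability $1-e^{-t}$. It multiplies $W^S$ by $e^{-t|S|}$. For a matrix function $U$, let $\|U\|_q=(\mathbb E\|U\|_F^q)^{1/q}$.

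PROPOSITION 3.2 (Appendix C). *For $t\in(0,\frac12]$ and $j\in\mathbb N$ there is a constant $C$, depending only on $t$ and $j$, with the following property. If $0\preceq A(W)\preceq I$ has order $R$ and $0<\varepsilon\le\frac12$, then some matrix polynomial $P$ of degree at most $C\log^{1+1/j}(R/\varepsilon)$ satisfies $\|T_{2t}A-PP^T\|_2\le\varepsilon$.*

Next we define a linear functional that behaves like an expectation over graphs for which the ordering given by $u$ saves almost $\kappa_p\tau$. Fix $\gamma\in(0,1)$. Take independent Gaussians $g_i\sim N(0,1)$ and $\eta_r\sim N(0,4/n)$, and put $\zeta_i=u_i+\sqrt{-1}\,g_i$. For $i\in V_r$ and $k\in V_{r+1}$, define
$$\xi_{ik}=\sqrt{\gamma/n}\,\big(\lambda_r\zeta_iu_k+\lambda_{r+1}u_i\zeta_k+\eta_ru_iu_k\big),\qquad \Lambda_u(W^S)=\mathbb E_{g,\eta}\prod_{e\in S}\xi_e.\tag{3.8}$$
Extend $\Lambda_u$ linearly. It is real-valued, and $\Lambda_u(1)=1$. The mean of $\xi$ favours the ordering given by $u$, and the imaginary part hides this bias from polynomials of low degree. The constants in the next two statements depend only on $p$ and $\gamma$.

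PROPOSITION 3.3 (Appendix D). *If $n/2\le\|u_r\|^2\le n/\sqrt\gamma$ for all $r$, then $\Lambda_u(f^2)\ge0$ for every polynomial $f$ of degree at most $c\Delta$.*

PROPOSITION 3.4 (Appendix E). *Every polynomial $f$ of degree at most $cn$ satisfies $\mathbb E_u\Lambda_u(f)^2\le C\,\mathbb E_Wf^2$.*

*Proof of Theorem 3.2.* We may assume $\delta<1/2$. Fix $\gamma\in(0,1)$, $t\in(0,\frac12]$ and $j>1/\delta$. Take the factorization (2.2), and let $R$ be its order. Proposition 3.2, applied to $A/(pn^4)$, gives
$$T_{2t}A=PP^T+E,\qquad\|E\|_2\le1/(Rn),\qquad\deg P\le D,$$
with $1\le D=O(\log^{1+1/j}(Rn))=o(\Delta)$. Apply $T_{2t}$ to (2.2) and keep the monomials of degree at most $2D$. For every $u$ we obtain
$$(T_{2t}F_B)^{\le2D}+1-e^{-2t}\operatorname{lin}-e^{-4t}\operatorname{quad}=\|B(u)^{1/2}P\|_F^2+\langle E^{\le2D},B(u)\rangle.\tag{3.9}$$

Let $\mathcal U$ be the event that (2.3) holds and $\operatorname{tr}B(u)\le Rn$. By Markov's inequality it has probability $1-o(1)$. We apply $\Lambda_u$ to (3.9) and average over $u\in\mathcal U$.

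On the right, the first term is nonnegative by Proposition 3.3. By Proposition 3.4, applied to each entry of $E^{\le2D}$, the second term is $O(Rn\|E\|_2)=O(1)$.

On the left, Proposition 3.4 and Lemma 2.1(2) show that the first term is $\mathbb EF_B+O(\tau/\sqrt n)$. By (2.3) and (3.8),
$$\Lambda_u(\operatorname{lin})=\frac{d\sigma}2\sqrt{\frac\gamma n}\sum_{r<p}(\lambda_r+\lambda_{r+1})\langle s_r,u_r\rangle\langle s_{r+1},u_{r+1}\rangle=(\sqrt\gamma\,\kappa_p+o(1))\tau.$$
For disjoint edges $e,f$ we have $\Lambda_u(W_eW_f)=O(1/n)$. Hence $\Lambda_u(\operatorname{quad})=O(\sigma^2n^3)=o(\tau)$.

Together these give $\mathbb EF_B\ge(e^{-2t}\sqrt\gamma\,\kappa_p-o(1))\tau$. Since $t$ and $1-\gamma$ are arbitrarily small, $\mathbb EF_B\ge(\kappa_p-o(1))\tau$. Lemma 2.1 and Chebyshev's inequality finish the proof. ∎

### 3.4 Upper bound: rounding

Take an optimal solution of $(\mathtt{SDP}_b)$ and a standard Gaussian vector $g$. Sort each level by decreasing $\langle g,s_i\rangle$.

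THEOREM 3.3. *W.h.p. over $G$ and $g$, this ordering saves at least $(6/\pi-1-o(1))\kappa_p\tau$. Here $6/\pi-1>0.909$.*

*Proof.* All limits are in probability. Let $v$ be the projection used in (3.7). Corollary 3.1, (3.6) and (3.7) give $\mathbb E_gQ(v)\to0$. So $Q(v)$ and every summand in (3.5) tend to zero.

The quantity $|v_1|^2$ is a positive semidefinite Gaussian quadratic form of mean one. It is therefore bounded away from $0$ and $\infty$ in probability. Divide $v$ by $|v_1|$. The limits above persist, and $\|v\|_\infty/\log n\to0$.

The first summands in (3.5) say that each $|v_r|^2$ is asymptotically the average of its neighbours. Hence $|v_r|\to1$ for all $r$. The second summands then give $\psi(v_r)\to1$, so $|\operatorname{sort}v_r-\bar g|\to0$.

Let $x$ be the normalized vector $s$ of the computed ordering. It is sorted in the same way as $v$, so $\langle x_r,v_r\rangle/n\to\alpha$. Thus $w=x-\alpha v$ has $|w_r|^2\to1-\alpha^2$.

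Let $\tilde w$ be $w$ with the signs reversed on the odd levels. Then $h(\tilde w)=-h(w)$, so $Q(w)+Q(\tilde w)\to2\kappa_p(1-\alpha^2)$. By (3.5), $Q(w)\le2\kappa_p(1-\alpha^2)+o(1)$.

For every fixed real $c$, (3.5) also gives $Q(w+cv)\ge-o(1)$. Since $Q(v)\to0$ and $Q(w)$ is bounded, the bilinear term of $Q$ between $v$ and $w$ tends to zero. So $Q(x)=Q(w)+o(1)$, and
$$h(x)=\kappa_p-Q(x)\ge(2\alpha^2-1)\kappa_p-o(1).$$
Finally, apply (3.6). ∎

## 4 Conclusions

On random level graphs with a fixed number of levels and constant density, the basic SDP misses the optimum by $\Theta(n^{7/2})$. Every graph-independent linear relaxation of polynomial size misses it by $\Omega(n^4/\log^{3/2}n)$. No graph-independent semidefinite relaxation of order $\exp(n^{1-\delta})$ removes a fixed fraction of the SDP's gap. Thus the advantage over linear programming seen in [7] persists, while the exactness is a small-size effect.

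Our results are asymptotic and do not say at which $n$ the gap opens. We have not determined the second-order constant of $z_*$. Bounded average degree, and lower bounds on the size of branching trees beyond their depth, are not covered.

## Appendix

### A Proof of Theorem 2.1

We use moment inequalities, in the spirit of [9]. In the diagonal case, (2.2) reads
$$F_B+1-\operatorname{sav}=\sum_{k\le R}A_k(W)B_k(u),$$
with nonnegative factors, $\mathbb EB_k=1$ and $\sum_kA_k=F_B+1$. The appended blocks change $\log(Rn)$ only by a constant factor. Let $\chi$ be the indicator of $\sum_kB_k(u)\le Rn$. Multiply the identity by $\chi\,u_1^TW_1u_2$ and take the expectation over $W$ and $u$.

On the left, the constant and $\operatorname{quad}$ contribute zero. By Bessel's inequality in $W$ and in $u$, the contribution of $F_B$ is at most its standard deviation. By (2.3), $-\operatorname{lin}$ contributes at most $-(1-o(1))d\sigma n^4/6$. Hence, for large $n$,
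$$d\sigma n^4/7\le\sum_k\|\mathbb EA_kW_1\|_F\,\|\mathbb E\chi B_ku_1u_2^T\|_F.$$

Let $q=\log(Rn)$ and $1/q+1/q'=1$. For $\|M\|_F=1$, subgaussian moment bounds give $\|\langle M,W_1\rangle\|_q\le C\sqrt q/\sigma$ and $\|u_1^TMu_2\|_q\le Cq$. Interpolation between $L^1$ and $L^\infty$ gives
$$\|\chi B_k\|_{q'}\le(Rn)^{1/q},\qquad\|A_k\|_{q'}\le(\mathbb EA_k+1/R)(Rpn^4)^{1/q}.$$
By Hölder's inequality, the sum above is at most $Cq^{3/2}\sigma^{-1}(\mathbb EF_B+2)$. Since $d\sigma^2n^4=6\tau\sqrt\Delta$, we get $\mathbb EF_B=\Omega(\tau\sqrt\Delta/q^{3/2})$. This is $\Omega(\tau)$ in the stated range of $R$, so Lemma 2.1 and Chebyshev's inequality apply. ∎

### B Proof of Proposition 3.1

Let $L=\log n$ and $m(v)=\sum_r\psi(v_r)b_r(v)$. It suffices to bound $H(W)=\max_v(h(v)-m(v))$ over a grid of mesh $n^{-3}$ in $[-L,L]^{pn}$. The grid has $e^{O(nL)}$ points. The coefficient of each $W_e$ in $h(v)$ is at most $L^2n^{-3/2}$ in absolute value. By Efron–Stein, $\operatorname{Var}H=O(L^4/n)$. It remains to show $\mathbb EH\le o(1)$.

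We first pass to Gaussian $W$ by Lindeberg's method [6]. Replace the maximum by $\beta^{-1}\log\sum_v\exp(\beta(h(v)-m(v)))$ with $\beta=nL^2$. This costs $O(1/L)$. The third derivative of this function in $W_e$ is $O(\beta^2L^6n^{-9/2})$, and $\mathbb E|W_e|^3\le1/\sigma$. Replacing the variables one at a time therefore costs $O(L^{10}/\sqrt\Delta)=o(1)$.

For any vectors $x,x',y,y'$,
$$\|xy^T-x'y'^T\|_F^2\le\big\|\,\|y\|x-\|y'\|x'\big\|^2+\big\|\,\|x\|y-\|x'\|y'\big\|^2.$$
Indeed, put $a=\|x\|\|y\|$ and $a'=\|x'\|\|y'\|$, and let $c_1,c_2$ be the cosines of the angles between $x,x'$ and between $y,y'$. The difference of the two sides is $(a-a')^2+2aa'(1-c_1)(1-c_2)$.

By the Sudakov–Fernique inequality, $\mathbb EH$ does not decrease if we replace $h(v)$ by
$$\frac1n\sum_{r<p}\big(|v_{r+1}|\langle g_r,v_r\rangle+|v_r|\langle g'_r,v_{r+1}\rangle\big),$$
with independent standard Gaussian vectors $g_r,g_r'$. The inner products with $v_r$ combine to $b_r(v)\langle g^\varphi,v_r\rangle/n$, where $g^\varphi=g\cos\varphi+g'\sin\varphi$ for some angle $\varphi$. By the rearrangement inequality,
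$$\langle g^\varphi,v_r\rangle/n\le\psi(v_r)+L\,|\operatorname{sort}g^\varphi-\bar g|.$$

The expected squared 2-Wasserstein distance between a Gaussian sample of size $n$ and its law is $O(\log\log n/n)$ [3]. This bounds $\mathbb E|\operatorname{sort}g^\varphi-\bar g|^2$ for each $\varphi$. The function $g\mapsto|\operatorname{sort}g-\bar g|$ is $n^{-1/2}$-Lipschitz. Gaussian concentration and a net of $n$ angles give $\mathbb E\max_\varphi|\operatorname{sort}g^\varphi-\bar g|=O(\sqrt{L/n})$. Since $b_r(v)\le\sqrt2L$, we conclude that $\mathbb EH\le o(1)$. ∎

### C Proof of Proposition 3.2

Let $U$ denote a matrix function with $R$ rows and any number of columns, and let $\|U\|_\infty$ be its largest operator norm. For a positive semidefinite function $A$ and $0<\epsilon\le1$, define
$$N(A)=\inf\sum_k\|U_k\|_\infty\|U_k\|_2,\qquad N_{D,\epsilon}(A)=\inf\sum_k\|U_k\|_\infty\big(\|U_k^{>D}\|_2+\epsilon\|U_k\|_2\big).$$
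Both infima run over finite decompositions $A=\sum_kU_kU_k^T$. Both quantities are subadditive, and $N_{D,\epsilon}\le2N$.

**Noise applied to a square.** Let $\rho=e^{-s}$. The noisy copy of $W_e$ is $Y_e=\chi_eW_e+(1-\chi_e)W'_e$, where $\chi_e$ is Bernoulli with mean $\rho$ and $W'_e$ is an independent copy. Let $\widetilde U(W)$ consist of the blocks $U(Y)$, one for each outcome $(\chi,W')$, each scaled by the square root of its probability. Then $\widetilde U\widetilde U^T=T_s(UU^T)$. The map $U\mapsto\widetilde U$ is a linear $L^2$-isometry that increases neither the degree nor $\|\cdot\|_\infty$. So noise does not increase $N_{D,\epsilon}$.

Taylor's formula gives
$$U(Y)=\sum_J(\partial_JU)(\rho W)\prod_{e\in J}(Y_e-\rho W_e).$$
For fixed $W$, the products are orthogonal. Given $K$, split $\widetilde U=U'+U''$ into the terms with $|J|\le K$ and $|J|>K$. Then
$$T_s(UU^T)=U'U'^T+U''U''^T.$$
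The maps $U\mapsto U'$ and $U\mapsto U''$ are linear, and increase neither the degree, $\|\cdot\|_\infty$ nor $\|\cdot\|_2$. Write $U=\sum_S\hat U(S)W^S$. Since $\mathbb E(Y_e-\rho W_e)^2=1-\rho^2$,
$$\|U''\|_2^2=\sum_S\|\hat U(S)\|_F^2\ \Pr[\operatorname{Bin}(|S|,1-\rho^2)>K].\tag{C.1}$$
The same formula holds for $U'$ with the complementary event.

**Reducing the tail.** Let $m\ge6$ be an integer. Put $D_0=\lceil8^jm^{j+1}/t\rceil$, $D_i=4^iD_0$ and $\epsilon_i=2^{-m^i}$. Let $a_i(s)$ be the least number such that $N_{D_i,\epsilon_i}(T_sA)\le a_i(s)N(A)$ for all $A$. It is nonincreasing in $s$, and $a_i(0)\le2$. We claim that
$$a_i(t_i)\le6^i\epsilon_i\qquad\text{for }t_i=8^im^{i+1}/D_0,\quad1\le i\le j.\tag{C.2}$$

For $i=1$, let $s=m/D_0$ and $V=(UU^T)^{1/2}$, which has the same norms as $U$. Write $T_s(V^2)=(T_sV)^2+A'$. The matrix $A'$ is a conditional variance, so $A'\succeq0$. Centering $V$ at $\frac12\|U\|_\infty I$ shows that $A'\preceq\frac14\|U\|_\infty^2I$. Also $\mathbb E\operatorname{tr}A'\le\|U\|_2^2$. Hence $N(A')\le\frac12\|U\|_\infty\|U\|_2$. Moreover $\|(T_sV)^{>D_1}\|_2\le\epsilon_1\|U\|_2$. Applying this to each piece of a decomposition gives, for all $s'\ge0$,
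$$a_1(s'+s)\le2\epsilon_1+\tfrac12a_1(s').$$
After $m$ iterations, $a_1(ms)\le6\epsilon_1$.

Suppose (C.2) holds for some $i<j$. Let $s=6m^{i+1}/D_0\le\frac12$, $q=1-e^{-2s}\ge s$ and $K=2qD_i$. By Chernoff's bound, the probability in (C.1) is at most $e^{-qD_i/3}\le\epsilon_{i+1}^2$ when $|S|\le D_i$. The complementary probability obeys the same bound when $|S|>4D_i$. Therefore
$$\|U''\|_2\le\|U^{>D_i}\|_2+\epsilon_i\|U\|_2,\qquad\|(U')^{>D_{i+1}}\|_2\le\|(U^{>D_{i+1}})'\|_2\le\epsilon_{i+1}\|U\|_2.$$
Apply this to each piece of a decomposition of $T_{t_i}A$ that nearly attains $N_{D_i,\epsilon_i}$. We obtain
$$a_{i+1}(s'+s+t_i)\le2\cdot6^i\epsilon_{i+1}+6^i\epsilon_i\,a_{i+1}(s').$$
Since $6^i\epsilon_i\le\sqrt{\epsilon_i}\le\frac12$, $2m$ iterations give $a_{i+1}(2m(s+t_i))\le(4\cdot6^i+2)\epsilon_{i+1}$. As $2m(s+t_i)\le t_{i+1}$, this proves (C.2).

**Approximation in $L^4$.** We use a conformal mapping argument like that in [15]. By Stein's theorem [18, Chapter III], a symmetric Markov semigroup extends to contractions $T_w$ of $L^4$ for complex $w$ with $|\arg w|<\pi/4$. By the Marcinkiewicz–Zygmund theorem, this also holds for functions with values in a Euclidean space. So the operator $M_z$ that multiplies $W^S$ by $z^{|S|}$ is an $L^4$-contraction for $z$ in
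$$\Omega=\{0\}\cup\{z\ne0:|\operatorname{Arg}z|<\log(1/|z|)\}.$$
This set is open, bounded and star-shaped, and it contains $[0,1)$. Let $\phi$ map the unit disc conformally onto $\Omega$ with $\phi(0)=0$. For any matrix function $H$, the $k$th Taylor coefficient of $w\mapsto M_{\phi(w)}H$ has degree at most $k$ and $L^4$-norm at most $\|H\|_4$. Evaluate the Taylor polynomial of order $D$ at $\phi^{-1}(e^{-t/2})$ and take its real part. This is a polynomial $P$ of degree at most $D$ with
$$\|T_{t/2}H-P\|_4\le C\theta^D\|H\|_4,\tag{C.3}$$
where $C$ and $\theta<1$ depend only on $t$.

**Conclusion.** Choose the least $m\ge6$ with $7^j\epsilon_j\sqrt R\le\varepsilon$. Since $N(A)\le\sqrt R$ and $t_j\le t$, (C.2) gives $T_tA=\sum_kU_kU_k^T$ with
$$\sum_k\|U_k\|_\infty\big(\|U_k^{>D_j}\|_2+\epsilon_j\|U_k\|_2\big)\le\varepsilon.$$
Apply noise $s=t$ to each piece $U$, and split at $K=D_j$. By (C.1), $\|U''U''^T\|_2\le\|U\|_\infty\|U^{>D_j}\|_2$.

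Next, $U'=T_{t/2}H$ for the multilinear function $H(W)=U'(W/\sqrt\rho)$. By orthogonality,
$$\|H\|_F^2=\sum_{|J|\le K}\|(\partial_JU)(\sqrt\rho W)\|_F^2\prod_{e\in J}(1-\rho)(1+W_e^2).$$
The function $T_{t/2}\|U\|_F^2$ is the same sum taken over all $J$, with the factors $(1-\sqrt\rho)(1+\sqrt\rho W_e^2)$ instead. The ratio of the two factors is at most 3. Hence $\|H\|_4^2\le3^K\sqrt R\,\|U\|_\infty\|U\|_2$.

We have $\|U'\|_4\le\|H\|_4$. So (C.3) and Hölder's inequality give a polynomial $P$ of degree $O(m^{j+1})$ with
$$\|U'U'^T-PP^T\|_2\le\epsilon_j\|U\|_\infty\|U\|_2.$$
Place the polynomials of all pieces side by side. The total error is at most $\varepsilon$, and $m^{j+1}=O(\log^{1+1/j}(R/\varepsilon))$. ∎

### D Proof of Proposition 3.3

**The covariance.** Fix $u$. Put $\mu=\mathbb E\xi$ and $\Gamma=\mathbb E(\xi-\mu)(\xi-\mu)^T$, without complex conjugation. Both are real. Define $M$ by $(Mg)_{ik}=\lambda_rg_iu_k+\lambda_{r+1}u_ig_k$. Let $\varphi_r$ have the entries $u_iu_k$ between levels $r$ and $r+1$ and zeros elsewhere, with $\varphi_0=\varphi_p=0$. Then
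$$\Gamma=\frac\gamma n\Big(\frac4n\sum_r\varphi_r\varphi_r^T-MM^T\Big).$$
If $g_r\perp u_r$ for all $r$, then $\|Mg\|^2\le(n/\sqrt\gamma)\|g\|^2$. The unit vector along $u_r$ is mapped by $M$ to $\lambda_r(\varphi_{r-1}+\varphi_r)/\|u_r\|$. The outer product of this image is at most $\frac2n(\varphi_{r-1}\varphi_{r-1}^T+\varphi_r\varphi_r^T)$. Hence
$$I+\Gamma\succeq\epsilon I,\qquad\epsilon=1-\sqrt\gamma.$$

The entry $\Gamma_{ef}$ is $O(1/n)$ if $e$ and $f$ share a vertex, and $O(1/n^2)$ otherwise. So $\mu_e^2$, $|\Gamma_{ef}|$ and $\sum_f\Gamma_{ef}^2$ are all at most some $\nu=O(1/n)$. Put $a=\sqrt{(1+b^2)\nu}$. Since $1+b^2\le\sigma^{-2}$, we have $a=O(\Delta^{-1/2})$. We may assume that $a$ is small.

**A generating function.** With formal variables $s_e,t_e$, let
$$K(s,t)=\mathbb E\exp\sum_e\big[(s_e+t_e)\xi_e+s_et_e(1+b\xi_e-\xi_e^2)\big].$$
In the factor of edge $e$, the coefficients of $s_e$, $t_e$ and $s_et_e$ are $\xi_e$, $\xi_e$ and $1+b\xi_e$. Since $W_e^2=1+bW_e$, the coefficient of $s^St^T$ in $K$ is $\Lambda_u(W^SW^T)$.

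Call a power series in $s,t$ *positive* if its coefficient matrix is positive semidefinite, with rows indexed by monomials in $s$ and columns by monomials in $t$. Sums and products of positive series are positive. So are exponentials of positive series without constant term. It suffices to show that $K$ agrees with a positive series up to degree $c/a^2$ in each of $s$ and $t$.

Let $Z=\operatorname{diag}(s_et_e)$, $\beta_e=b-2\mu_e$ and $w=s+t+Z\beta$. The Gaussian integral gives
$$\log K=\langle\mu,s+t\rangle+\sum_es_et_e(1+b\mu_e-\mu_e^2)-\tfrac12\operatorname{tr}\log(I+2Z\Gamma)+\tfrac12\sum_{k\ge0}w^T\Gamma(-2Z\Gamma)^kw.$$
Each coefficient of this identity is polynomial in $\Gamma$, so it also holds for indefinite $\Gamma$.

The terms of degree at most two are $\ell(s)+\ell(t)+s^T\Sigma t$, where $\ell(s)=\langle\mu,s\rangle+\frac12s^T\Gamma s$ and
$$\Sigma=I+\Gamma+\operatorname{diag}(b\mu_e-\mu_e^2-\Gamma_{ee})\succeq\tfrac\epsilon2I.$$

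**The higher terms.** Expand both copies of $w$. Each total degree $m\ge3$ then has at most ten terms, including the one from the trace. Every such term is a sum over tuples $(e_1,\dots,e_h)$, $h\ge1$, of a product of the following:

- the monomial $\prod_ls_{e_l}t_{e_l}$;
- a scalar;
- at most two linear forms $(\Gamma s)_e$ or $(\Gamma t)_e$.

It can thus be written as $\langle s^{\otimes i},Lt^{\otimes i'}\rangle$ with $i,i'\ge1$ and $i+i'=m$, where $L$ is block diagonal over the tuples.

Suppose $k'\in\{0,1,2\}$ copies of $w$ contribute $Z\beta$. Then $m=2k+k'+2$. There are $2-k'$ linear forms, each of norm at most $\sqrt\nu$, and $k+k'-1$ further entries of $\Gamma$. So
$$\|L\|\le(2\nu)^k(\|\beta\|_\infty\sqrt\nu)^{k'}\le(3a)^{m-2}.$$
The trace term of degree $m=2h\ge4$ has $\|L\|\le(2\nu)^h/(2h)$, which obeys the same bound.

Let $X=\langle s,t\rangle$ and $\varrho=(\theta/3a)^2$, where $10\theta/(1-\theta)=\epsilon/16$. Then
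$$\begin{pmatrix}\theta^{m-2}\varrho^{1-i}I&L\\L^T&\theta^{m-2}\varrho^{1-i'}I\end{pmatrix}\succeq0.$$
So the term plus its mirror image under $s\leftrightarrow t$ becomes positive when we add $\theta^{m-2}(\varrho^{1-i}X^i+\varrho^{1-i'}X^{i'})$. The sum of all higher terms is symmetric in $s$ and $t$. It therefore becomes positive when we add $\frac\epsilon{16}\sum_{i\ge1}\varrho^{1-i}X^i$. The series $e^{\ell(s)}e^{\ell(t)}$ is also positive. Consequently $K$ is a positive series times
$$f(X)=\exp\Big(\frac\epsilon2X-\frac\epsilon{16}\sum_{i\ge1}\varrho^{1-i}X^i\Big)=\sum_kf_kX^k.$$

Differentiating gives
$$(k+1)f_{k+1}=\frac\epsilon2f_k-\frac\epsilon{16}\sum_{i=0}^k(i+1)\varrho^{-i}f_{k-i}.$$
We show by induction that $(k+1)f_{k+1}\ge\epsilon f_k/4>0$ for $k\le\epsilon\varrho/8$. The earlier cases give $f_{k-i}\le(\varrho/2)^if_k$, so the sum is at most $4f_k$, as required.

The truncation of $f(X)$ at degree $\epsilon\varrho/8=\Omega(\Delta)$ is thus a positive series. Replacing $f$ by this truncation changes no coefficient of $K$ up to that degree. ∎

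### E Proof of Proposition 3.4

For an edge set $H$, let $\Phi_H(u)=\Lambda_u(W^H)$. By duality, it suffices to prove that every function $f(u)$ satisfies
$$\sum_{|H|\le cn}(\mathbb E_uf\Phi_H)^2\le C\,\mathbb E_uf^2.$$
Choose $\theta\in(0,1)$ with $\gamma'=\gamma(1+\theta)^6<1$. Below, $C$ denotes constants depending on $p,\gamma,\theta$, and $c$ is chosen last. For $v\in V_r$ we write $\lambda_v=\lambda_r$.

**Expansion.** Expand each $\xi_e$ into the three terms of (3.8). We say that $e$ either *marks* the endpoint that carries $\zeta$, or is *neutral*. If $m\le cn$ edges are neutral, their $\eta$-factors have expectation at most $(4m/n)^{m/2}$ in absolute value. For small $c$ this is at most $(\theta^2/\sqrt2)^m$.

A vertex of degree $k$ with $a$ marks contributes $u_v^{k-a}\,\mathbb E_g\zeta_v^a$. This is a polynomial in $u_v$ with the parity of $k$, bounded by $C^k\sqrt{k!}$. For $k=2$ its mean is 1 if $a\le1$. For $k=a=2$ it equals $u_v^2-1$ and has mean 0.

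Split every vertex factor into its mean and its centered part. This gives $\Phi_H=\sum_{T\subseteq V(H)}\Phi_{H,T}$, where $T$ is the set of vertices whose centered part is used. Let $f=\sum_Tf_T$ be the orthogonal (Hoeffding) decomposition of $f$. Then $\mathbb Ef\Phi_{H,T}=\mathbb Ef_T\Phi_{H,T}$, and Cauchy–Schwarz gives
$$(\mathbb Ef\Phi_H)^2\le(1+\theta)^{2|H|}\sum_{T\subseteq V(H)}\theta^{-|T|}\|f_T\|_2^2\,\|\Phi_{H,T}\|_\infty^2.$$
Since $\sum_T\|f_T\|_2^2=\mathbb Ef^2$, it suffices to bound, for each fixed $T$,
$$\Xi_T=\theta^{-|T|}\sum_{|H|\le cn,\ V(H)\supseteq T}(1+\theta)^{2|H|}\|\Phi_{H,T}\|_\infty^2.$$

Only graphs $H$ whose odd-degree vertices all lie in $T$ contribute. Call a vertex of $H$ *plain* if it has degree two and is not in $T$. Call the other vertices *special*. Special vertices outside $T$ have degree at least four. The edges of $H$ split uniquely into *chains* of two kinds: paths with plain interior and special, possibly equal, ends, and cycles of plain vertices.

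**One chain.** Consider a chain with $\ell$ edges, of which $m$ are neutral. A choice of terms contributes only if no plain vertex has two marks. The number $m'$ of unmarked plain vertices is then at most $m+1$.

The neutral edges and the unmarked plain vertices determine the choice up to four possibilities. On a path, specify which ends are marked and proceed from one end. On a cycle, start at a neutral edge, or choose one of two directions if there is none.

Each mark at $v$ has weight $\lambda_v\in[1/\sqrt2,1]$. So the total weight of the choices on the chain is at most
$$4\prod_{v\text{ plain}}\lambda_v\sum_{m'\le m+1}\binom\ell m\binom\ell{m'}\Big(\frac{\theta^2}{\sqrt2}\Big)^m\sqrt2^{\,m'}\ \le\ \frac6\theta(1+\theta)^{2\ell}\prod_{v\text{ plain}}\lambda_v.$$

Let $k_v$ be the degree of $v$ in $H$. The number of paths is $h=\frac12\sum_{v\text{ special}}k_v$, and $|T|\le2h$. Therefore
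$$\Xi_T\le\sum_H\Big(\frac{\gamma'}n\Big)^{|H|}C^{\,h+\#\text{cycles}}\prod_{v\text{ special}}k_v!\prod_{v\text{ plain}}\lambda_v^2.$$

**Summation.** The number $\lambda_v^2/n$ is the probability of each step of a simple random walk from $v$ to the adjacent levels. Give a chain with $\ell$ edges the weight $(\gamma'/n)^\ell\prod_{v\text{ plain}}\lambda_v^2$.

The cycles of length $\ell$ then have total weight at most $p\gamma'^{\,\ell}$. So the sum over all sets of cycles contributes a factor of at most $\exp(Cp\sum_\ell\gamma'^{\,\ell})=O(1)$. Similarly, the paths between two given ends have total weight at most $(2/n)\sum_\ell\gamma'^{\,\ell}\le C/n$.

Fix $1\le h\le cn$. There are at most $h/2$ special vertices outside $T$. They can be chosen in at most
$$\sum_{i\le h/2}\frac{(pn)^i}{i!}\le e^h(pn/h)^{h/2}$$
ways. The degrees of all special vertices can be chosen in at most $4^h$ ways.

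Give each special vertex $k_v$ numbered half-edges. Pair the half-edges, in at most $(2h)^h$ ways, and choose a path for each pair. Each system of paths arises $\prod k_v!$ times in this way, once for each numbering of the edges at its special vertices. This cancels the factorials. Hence
$$\Xi_T\le C\Big(1+\sum_{1\le h\le cn}C^h\Big(\frac nh\Big)^{h/2}\Big(\frac hn\Big)^h\Big)\le C\sum_{h\ge0}(C\sqrt c)^h,$$
which is bounded if $c$ is small enough. ∎
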